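# On global attraction of Newton iterates to critical multipliers, and its failure under second-order sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract** Critical Lagrange multipliers are known to attract Newton iterates locally. We ask whether they attract almost all trajectories. The basic problem is to minimize a quadratic form subject to one homogeneous quadratic equation, assuming that some multiplier satisfies the second-order sufficient condition (SOSC). If the constraint form is semidefinite, or if there are exactly two critical multipliers, the full-step method converges to a critical multiplier from almost every starting point. In general this is false. We construct a problem in 14 variables satisfying SOSC, with an open set of starting points from which the primal iterates converge while the dual iterates approach a cycle of eight noncritical multipliers. The positive results extend to smooth problems of corank one with simple critical multipliers, for primal starting points near the solution and arbitrary dual ones.

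**Keywords** Degenerate constraints · Critical multipliers · Newton method · Global convergence · Attracting cycle

**Mathematics Subject Classification** 90C30 · 65K05 · 37N40

## 1 Introduction

We study the optimization problem

$$\text{minimize } f(x)\ \text{ subject to } F(x)=0, \tag{1}$$

with smooth $f:\mathbf R^n\to\mathbf R$ and $F:\mathbf R^n\to\mathbf R^l$, and with Lagrangian $L(x,\lambda)=f(x)+\langle\lambda,F(x)\rangle$. Let $\Lambda(\bar x)$ be the set of multipliers at a stationary point $\bar x$. The *reduced Hessian* is the restriction of the form $\frac{\partial^2L}{\partial x^2}(\bar x,\lambda)$ to $\ker F'(\bar x)$. A multiplier satisfies SOSC if this form is positive definite, and is *critical* if it is singular [5].

The iteration under consideration is

$$(x^{k+1},\lambda^{k+1})=(x^k+\xi^k,\ \lambda^k+\beta_k\eta^k), \tag{2}$$

where $(\xi^k,\eta^k)$ is the Newton direction for the system $\frac{\partial L}{\partial x}(x,\lambda)=0$, $F(x)=0$. The full-step method has $\beta_k=1$.

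Izmailov and Solodov [5] assumed convergence to a degenerate solution, and argued that the dual limit is then unlikely to be noncritical. Local attraction was proved later: for one quadratic constraint in [13], for fully quadratic problems in [8], and for critical solutions of general equations in [4], following [3]. Examples, including nonconvergent dual sequences, can be found in [6, 7]. To our knowledge, these works do not determine the behaviour from almost all starting points. Yet in [5, Examples 1 and 3] the attraction appears to be global, and in the experiments of [5, Sect. 5] the starting multipliers are random and large.

This raises the question: *if some multiplier satisfies SOSC, does almost every trajectory converge to a critical multiplier?* We answer it for the class containing those two examples:

$$\text{minimize } \tfrac12\langle Ax,x\rangle\ \text{ subject to } \tfrac12\langle Bx,x\rangle=0, \tag{3}$$

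where $A$ and $B\ne0$ are symmetric. Here $\bar x=0$, $\Lambda(\bar x)=\mathbf R$, and the reduced Hessian is $H(\lambda)=A+\lambda B$. Our standing assumption is

**(A)** $H(\lambda)$ is positive definite for some $\lambda$.

**Definition 1** A trajectory for (3) is *attracted* if all its Newton systems are nonsingular, it converges to $(0,\bar\lambda)$ with $\bar\lambda$ critical, $\|x^{k+1}\|/\|x^k\|\to1/2$, and $x^k/\|x^k\|$ converges to an element of $\ker H(\bar\lambda)$.

Under (A), a linear change of variables diagonalizes $A$ and $B$, and the method is invariant under such changes. Coordinates with a zero entry in $B$ vanish after one step and do not affect the others, so we discard them. Thus

$$B=\operatorname{diag}(b_i),\quad b_i=\pm1,\qquad H(\lambda)=\operatorname{diag}(b_i(\lambda-t_i)),$$

and the $t_i$ are the critical multipliers. The Newton equations are $H(\lambda)x^++\eta Bx=0$ and $2\langle Bx,x^+\rangle=\langle Bx,x\rangle$. In terms of the *weights* $w_i=b_ix_i^2$, they become

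$$x_i^+=\frac{\eta\,x_i}{t_i-\lambda},\qquad \sum_iw_i=2\eta\sum_i\frac{w_i}{t_i-\lambda}. \tag{4}$$

The system is nonsingular if $\lambda$ is noncritical and the last sum is nonzero. Some starting points must be excluded even when $B=I$.

*Example 1* Let $B=I$ and $(t_i)=(-7,-1,1,7)$. Take $\lambda^0=5$ and weights $\varepsilon(90,21,14,15)$, with any $\varepsilon>0$. By (4), the full step gives $\lambda^1=-5$ and weights $\frac{25}{6}\varepsilon(15,14,21,90)$. By symmetry, $\lambda^k$ alternates between $\pm5$ and $\|x^k\|^2=(25/6)^k\|x^0\|^2$. Hence the method diverges from points arbitrarily close to the solution $(0,5)$.

Formula (4) is a form of inverse iteration, whose relation to Newton's method is classical [12]. Our results parallel those for the Rayleigh quotient iteration, which converges almost everywhere for symmetric matrices [1, 11] and can fail on open sets for nonsymmetric ones [2].

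Section 2 gives a positive answer for semidefinite $B$, and Sect. 3 for problems with two critical multipliers. Section 4 shows that the answer is negative in general. Section 5 carries the positive results over to (1), and Sect. 6 lists what remains open.

## 2 The case of a semidefinite constraint

**Proposition 1** *Let (A) hold and let $B$ be semidefinite. Fix any sequence $\{\beta_k\}\subset[\check\beta,\hat\beta]\subset(0,2)$. Then the trajectory (2) is attracted for almost every $(x^0,\lambda^0)$.*

There is no restriction on $n$, on the multiplicities of the $t_i$, or on the distance to the solution. The proof exhibits a measure that the iteration expands by an explicit factor. The accumulated expansion can grow only polynomially for almost every trajectory, but it grows much faster for a trajectory that is not attracted.

We may take $B=I$. If all $t_i$ equal $t$, then $x^+=x/2$ and $\lambda^+-t=(1-\beta/2)(\lambda-t)$, so we exclude this trivial case. Set $H=H(\lambda)$, $\chi=x/\|x\|$, and

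$$\rho(x,\lambda)=\|H\chi\|,\qquad \kappa(x,\lambda)=\|H\chi\|\,\|H^{-1}\chi\|\ge1,\qquad d\nu=\frac{dx\,d\lambda}{\rho^2\prod_i|x_i|}.$$

The next lemma combines two known facts: inverse iteration decreases the residual [11], and certain rational maps preserve the Cauchy distribution [9].

**Lemma 1** *Let $N$ be the iteration map with $\beta\in(0,2)$. For every measurable $g\ge0$,*
$$\int(g\circ N)\,\kappa^2\,d\nu\le\int g\,d\nu .$$

*Proof* Split $N$ into two steps. The first is $(x,\lambda)\mapsto(x^+,\lambda)$. It multiplies $x$ by the diagonal matrix $H^{-1}$, and then by a scalar depending only on the line through $x$. Both operations are one-to-one and preserve $dx/\prod|x_i|$. Since $\rho(x^+,\lambda)=1/\|H^{-1}\chi\|=\rho(x,\lambda)/\kappa$, this step carries $\kappa^2d\nu$ to the restriction of $\nu$ to its image.

The second step changes $\lambda$ with $x^+$ fixed. Write $\rho(x^+,\lambda)^2=(\lambda-a)^2+\sigma^2$, where $a$ and $\sigma$ depend only on $x^+$, and $\sigma>0$ almost everywhere. Substituting $x=-Hx^+/\eta$ into $\|x\|^2=2\langle x,x^+\rangle$ gives

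$$\eta=-\frac{(\lambda-a)^2+\sigma^2}{2(\lambda-a)}.$$

For $s=(\lambda-a)/\sigma$, we get $s^+=(1-\beta/2)s-\beta/(2s)$. The preimages $s_1<0<s_2$ of $s^+$ solve $(2-\beta)s^2-2s^+s-\beta=0$. They increase with $s^+$ and satisfy $\arctan s_1+\arctan s_2=\arctan s^+$. Hence this step preserves $ds/(1+s^2)$, and therefore $\nu$. □

In particular, preimages of null sets are null. We may thus consider only trajectories along which (4) is well defined and all $x_i^k\ne0$. Write $\rho_k,\kappa_k$ for the values at $(x^k,\lambda^k)$.

**Lemma 2** *There is $\rho_*>0$ such that a trajectory with $\rho_k<\rho_*$ for some $k$ is attracted.*

*Proof* If $\rho$ is small, some critical $\bar\lambda$ satisfies $|\lambda-\bar\lambda|\le\rho$, and

$$\omega=\sum_{t_i\ne\bar\lambda}w_i\Big/\sum_{t_i=\bar\lambda}w_i=O(\rho^2).$$

By (4),
$$\eta=-\tfrac12(\lambda-\bar\lambda)(1+O(\omega)),\qquad \omega^+=O(|\lambda-\bar\lambda|^2)\,\omega.$$
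So $|\lambda-\bar\lambda|$ and $\omega$ decrease geometrically from this step on. The coordinates with $t_i=\bar\lambda$ are multiplied by the common factor $\frac12+O(\omega)$. □

**Lemma 3** *For every $b>0$ there are $m\in\mathbf N$ and $\varepsilon>0$ with the following property. If $\rho_j\ge\rho_*$ for all $j$, and $|\lambda^k|,|\lambda^{k+1}|\le b$, then $\kappa_j\ge1+\varepsilon$ for some $j\in[k,k+m]$.*

*Proof* Otherwise, after shifting indices, there is a sequence of such trajectories with $k=0$ along which $\kappa_j\to1$ for every $j$. Passing to a subsequence, let $\chi^0,\chi^1,\lambda^0,\lambda^1$ and all $\beta_j$ converge. We use the identity

$$\|H^{-1}\chi-\rho^{-2}H\chi\|^2=(\kappa^2-1)/\rho^2 .$$

It shows that if $(\chi^j,\lambda^j)\to(\chi,\lambda)$, then $H(\lambda^j)^{-1}\chi^j\to\rho^{-2}H(\lambda)\chi$, where $\rho=\rho(\chi,\lambda)\ge\rho_*$. This has three consequences:

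- $H(\lambda)^2\chi=\rho^2\chi$, so $\lambda$ is equidistant from all $t_i$ with $\chi_i\ne0$;
- $|\chi_i^{j+1}|\to|\chi_i|$ for all $i$;
- $\eta^j=-1/(2\langle H(\lambda^j)^{-1}\chi^j,\chi^j\rangle)$ stays away from $0$.

Apply these with $j=0,1$. The limits of $\lambda^0$ and $\lambda^1$ are distinct, and each is equidistant from the same $t_i$. So these $t_i$ have a common value $t$. By induction, every $\lambda^j$ has a limit $\bar\lambda_j$, with

$$|\bar\lambda_{j+1}-t|\le(1-\check\beta/2)|\bar\lambda_j-t|,\qquad \rho_j\to|\bar\lambda_j-t|.$$

For large $j$ this contradicts $\rho_j\ge\rho_*$. □

*Proof* (of Proposition 1) Let $y=(\log|x_i|)_i$, $d(\lambda)=\min_i|\lambda-t_i|$, and $K_k=\prod_{j<k}\kappa_j^2$. The function

$$g=\rho^2(1+\|y\|)^{-n-1}(1+|\lambda|)^{-1}d(\lambda)^{-1/2}$$

is $\nu$-integrable. Repeated use of Lemma 1 gives $\int K_k\,g(x^k,\lambda^k)\,d\nu\le\int g\,d\nu$. Hence $\sum_kk^{-2}K_k\,g(x^k,\lambda^k)<\infty$ for almost every starting point.

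Suppose that such a trajectory is not attracted. Then $\rho_k\ge\max\{\rho_*,d(\lambda^k)\}$ for all $k$, so

$$K_k\,(1+|\lambda^k|)\,d(\lambda^k)^{-1/2}=O\big(k^2(1+\|y^k\|)^{n+1}\big).$$

Put $Z_k=k+2+\max_{j\le k}\|y^j\|$. For $j\le k$, the numbers $K_j$, $|\lambda^j|$ and $1/d(\lambda^j)$ are bounded by a fixed power of $Z_k$. Moreover,

$$d(\lambda^j)/2\le|\eta^j|\le(|\lambda^j|+|\lambda^{j+1}|)/\check\beta .$$

By (4), $\|y^{j+1}-y^j\|=O(\log Z_k)$ for $j<k$. Thus $Z_k=O(k\log Z_k)$, whence $Z_k=O(k^2)$ and

$$\log K_k=O(\log k),\qquad \log(1+|\lambda^k|)=O(\log k). \tag{5}$$

Let $T=\max|t_i|$. If $|\lambda|>T+1$, then (4) gives $\eta=(\tilde t-\lambda)/2$ with $|\tilde t|\le T$. Therefore

$$|\lambda^+|-T\le(1-\check\beta/2)(|\lambda|-T),\qquad |\lambda|\le\frac{|\lambda^+|+T}{1-\hat\beta/2}.$$

By (5), an excursion outside $[-T-1,T+1]$ that starts by time $k$ lasts $O(\log k)$ steps. Its last point has modulus at most $b=(2T+1)/(1-\hat\beta/2)$. Lemma 3 now shows that every block of $O(\log k)$ consecutive indices below $k$ contains some $j$ with $\kappa_j\ge1+\varepsilon$. So $\log K_k\ge ck/\log k$ for some $c>0$ and all large $k$, contradicting (5). □

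## 3 The case of two critical multipliers

**Proposition 2** *Let (A) hold, let $B$ be indefinite, and let there be exactly two critical multipliers. Then the full-step trajectory is attracted for almost every $(x^0,\lambda^0)$.*

Propositions 1 and 2 together cover all problems (3) with $n\le2$ satisfying (A). In particular, they prove the behaviour observed numerically in [5, Example 3].

*Proof* After an affine change of $\lambda$, we have $t_i=-b_i$. Put $r=-\langle Bx,x\rangle/\|x\|^2\in(-1,1)$. Then (4) gives

$$r^+=\frac{r(1+\lambda^2)+2\lambda}{1+\lambda^2+2\lambda r},\qquad \lambda^+=\frac{r(1+\lambda^2)+2\lambda}{2(1+\lambda r)}=\frac{r^+(1-\lambda^2)}{2(1-\lambda r^+)}. \tag{6}$$

This rational map has a Jacobian that is not identically zero. Hence almost every trajectory avoids $r=0$, $\lambda=\pm1$ and $\lambda r=-1$.

Suppose that $\lambda r>0$ at some step, say $\lambda,r>0$. Then $\lambda^+>0$, $r^+>r$, and

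$$0<\frac{\lambda^+-1}{\lambda-1}=\frac{2-r+\lambda r}{2+2\lambda r}\le1-\frac r2 .$$

So $\lambda^k\to1$, and then $r_k\to1$. The coordinates with $t_i=1$ are multiplied by $r(1+\lambda)/(2+2\lambda r)\to1/2$. The trajectory is therefore attracted.

If $|\lambda|<1$, then (6) gives $\lambda^+r^+>0$. It remains to show that the set $Z$ of pairs $(r,\lambda)$ with $|\lambda^k|>1$ and $\lambda^kr_k<0$ for all $k$ is null. Put $r=\tanh\varphi$, $u=1/\lambda=\tanh\psi$, and $s=u/r^+$. Then

$$\varphi^+=\varphi+2\psi,\qquad u^+=\frac{2u(1-s)}{1-u^2},\qquad \frac{\partial u^+}{\partial u}\Big|_{r^+}=\frac{2(1-2s+u^2)}{(1-u^2)^2}.$$

On $Z$ we have $u^+/r^+<0$, so $s<0$ or $s>1$. In both cases the derivative exceeds $2$ in modulus. The map is a shear followed by a map that is at most two-to-one. Thus, in the variables $(\varphi,u)$, taking preimages within $Z$ does not increase area.

If $s<0$, then $|\varphi^+|=|\varphi|-2|\psi|$ and $|u^+|>2|u|$. If $s>1$, then $|\varphi^+|=2|\psi|-|\varphi|$ and $|\varphi^+|<|\psi|<|\varphi|$. So $|\varphi_k|$ decreases.

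Suppose that its limit is positive. Then $u_k\to0$ along steps of the first kind and $s_k\to1$ along steps of the second kind. Either way $u_{k+1}\to0$. Eventually all steps are of the first kind, which contradicts $|u^+|>2|u|$. Hence $\varphi_k\to0$.

For every $\varepsilon>0$, the set $Z$ is thus the increasing union of its subsets $\{|\varphi_k|\le\varepsilon\}$. Each of these has area at most $4\varepsilon$, so $Z$ is null. □

## 4 The general indefinite case

**Proposition 3** *There is a problem (3) with $n=14$, satisfying (A) and having nonsingular $B$ and 14 distinct real critical multipliers, with the following property. On a nonempty open set of starting points, invariant under positive scaling of $x^0$, the full-step method gives $x^k\to0$ at an R-linear rate, while $\{\lambda^k\}$ approaches a cycle of eight distinct noncritical multipliers.*

The construction places two critical multipliers very close to each point of the intended cycle; two nearly equal points of the cycle share one pair. The sum of the weights of a pair steers the trajectory. Their difference affects, in the limit, only the linearization, and serves as a free feedback gain. We choose these gains to make the cycle stable.

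We first give a stability criterion. By (4), the weights up to a positive factor and the multiplier evolve by the *reduced map*

$$(w,\lambda)\mapsto\big((w_i/(t_i-\lambda)^2)_i,\ \lambda+\eta\big).$$

Fix weights $w_i\neq0$, and write $\langle\phi\rangle=\sum_iw_i\phi(t_i)$. Let $\lambda_0,\dots,\lambda_7$ be noncritical, with $\lambda_8=\lambda_0$. Let $\pi_0,\dots,\pi_7$, $\pi_8=\pi_0$, be functions such that, on the points $t_i$, they are positive and $\pi_{k+1}$ is proportional to $\pi_k/(t-\lambda_k)^2$. Define

$$p_k=\pi_k\,\frac{t+\lambda_k-2\lambda_{k+1}}{t-\lambda_k},\qquad g_k=\Big\langle\frac{\pi_k}{t-\lambda_k}\Big\rangle,\qquad c_{kj}=\Big\langle\frac{p_k}{t-\lambda_j}\Big\rangle .$$

If

$$\langle p_k\rangle=0,\quad g_k\ne0,\qquad k=0,\dots,7, \tag{7}$$

then the points $((\pi_k(t_i)w_i)_i,\lambda_k)$ form a cycle of the reduced map. Define the $8\times8$ matrix $M(z)$, with rows and columns numbered from $0$, by

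$$(M(z)\xi)_k=z\sum_{j<k}c_{kj}\xi_j+\frac{z+1}2c_{kk}\xi_k+\sum_{j>k}c_{kj}\xi_j+(z-1)g_k\Big(\frac{\xi_k}2-\xi_{k+1}\Big), \tag{8}$$

where $\xi_8=z\xi_0$. The polynomial $\det M(z)$ has degree $9$ and leading coefficient $\pm\prod g_k$. Also $M(1)=(c_{kj})$.

**Lemma 4** *Let (7) hold, and let all roots of $\det M(z)$ lie in the open unit disc. Then every trajectory of the reduced map starting near the cycle converges to a cycle with the same $\lambda_0,\dots,\lambda_7$.*

*Proof* Let $v_k$ be the variation of $\lambda_k$. Consider relative variations of the weights of the form $2\sum_jX_j/(t-\lambda_j)$, modulo constants. Step $k$ preserves this form and adds $v_k$ to $X_k$. Differentiating (4) gives

$$g_kv_{k+1}=\tfrac12(g_k+c_{kk})v_k+\sum_jc_{kj}X_j ,$$

with the values $X_j$ taken before the step. Let $(\xi,v_0)$ be an eigenvector of the resulting map of $(X,v_0)$ over one period, with eigenvalue $z$. Then $v_j=(z-1)\xi_j$, so $\xi\ne0$ and $M(z)\xi=0$. Hence these variations form an invariant subspace on which the derivative of the period map has spectral radius less than $1$.

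Next, $(c_{kj})=M(1)$ is nonsingular. So the linear equations $\langle p_k\rangle=0$ in $w$ are independent, and with $\lambda=\lambda_0$ they define a manifold of fixed points of the period map. Its tangent space consists of the relative variations $\phi$ with all $\langle p_k\phi\rangle=0$, and is complementary to the subspace above.

In suitable coordinates $(y,y')$ the manifold is $y'=0$. Near the given point, the period map then satisfies $\|y'^+\|\le c\|y'\|$ with $c<1$, and $\|y^+-y\|=O(\|y'\|)$. The assertion follows. □

We now define a family of candidates, depending on small parameters $\delta>0$ and $e$. Put

$$\lambda_0=4,\quad\lambda_6=0,\quad\lambda_7=e,\qquad R(t)=\prod_{j=0}^5(t-\lambda_j),\qquad P(t)=t(t-e)R(t),$$

with $\lambda_0,\dots,\lambda_6$ distinct. **We take $e=0$ until the last step of the proof.**

The equation $|P(t)|=\delta^2|R(0)|$ has two simple roots $\lambda_j+d_j^\pm$ near each $\lambda_j$, $j\le6$, with $d_j^-<0<d_j^+$. The $d_j^\pm$ are analytic in $\delta$, of exact order $\delta^2$ for $j\le5$ and $\delta$ for $j=6$. These 14 roots are the $t_i$. The functions

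$$\pi_k=\prod_{j=k}^5(t-\lambda_j)^2\quad(k\le6),\qquad \pi_7=\delta^2/t^2$$

have the required proportionality, because $|P|$ is constant on the $t_i$. We prescribe the weights by numbers $m_j$ and $\gamma_j$, with $m_6=1$:

$$w_j^-+w_j^+=m_j,\qquad \frac{w_j^-}{d_j^-}+\frac{w_j^+}{d_j^+}=\gamma_j. \tag{9}$$

Thus $w_j^\pm=d_j^\pm(m_j-\gamma_jd_j^\mp)/(d_j^\pm-d_j^\mp)$, which extends analytically to $\delta=0$ with value $m_j/2$.

For $\phi$ analytic near $\lambda_0,\dots,\lambda_6$, the following expressions also extend analytically. At $\delta=0$ they are

$$\langle\phi\rangle=\sum_{i=0}^6m_i\phi(\lambda_i),\qquad \Big\langle\frac{\phi}{t-\lambda_j}\Big\rangle=\sum_{i\ne j}\frac{m_i\phi(\lambda_i)}{\lambda_i-\lambda_j}+m_j\phi'(\lambda_j)+\gamma_j\phi(\lambda_j). \tag{10}$$

This covers all quantities with $k\le6$, since the corresponding $p_k$ are polynomials and $p_6=1$.

For $k=7$, note that $\pi_7=R(t)/R(0)$ at the two roots near $0$, and $\pi_7=O(\delta^2)$ at the others. Hence $c_{70},\dots,c_{75}$ extend analytically as well, and at $\delta=0$,

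$$\langle p_7\rangle=1-8g_7,\qquad g_7=\gamma_6-\sum_{j=0}^5\frac1{\lambda_j},\qquad \delta^2c_{76}=\delta^2c_{77}=-8. \tag{11}$$

At $\delta=0$ the equations $\langle p_k\rangle=0$ are triangular, because $p_k(\lambda_j)=0$ for $k\le j\le5$:

- The equation with $k=0$ gives $\lambda_1=2$.
- The equation with $k=j+1\le6$ determines $m_j$, provided $p_{j+1}(\lambda_j)\ne0$.
- The equation with $k=7$ gives $\gamma_6=\frac18+\sum_{j\le5}1/\lambda_j$.

In particular, $m_0=-p_1(0)/p_1(4)$ has a simple zero at $\lambda_2=1$. For fixed $\lambda_3,\lambda_4,\lambda_5$, the free parameters are

$$\theta=(\lambda_2,\gamma_0,\dots,\gamma_5).$$

By (11), $\delta^2$ times the last row of $M(z)$ tends to $-4(0,\dots,0,2z,z+1)$. Expanding along this row gives

$$\delta^2\det M(z)\big|_{\delta=0}=4(z-1)\det W(z). \tag{12}$$

Here $W(z)=U+zV$ is the $7\times7$ matrix whose columns $0,\dots,5$ are those of $M(z)$ without the last row. Its last column is

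$$(c_{06},\dots,c_{46},\ c_{56}+(z+1)g_5,\ -3zg_6)^{\mathrm T}.$$

The last row of $U$ is zero. So $\det W(z)=z\,q(z)$ with $\deg q\le6$.

**Lemma 5** *There exist $\lambda_3,\lambda_4<0$, $\lambda_5>4$ and $\theta^*$ with $\lambda_2=1$ such that, at $\delta=0$:*

(a) *$\lambda_0,\dots,\lambda_6$ are distinct, $p_{j+1}(\lambda_j)\ne0$ for $j\le5$, and all $g_k\ne0$;*

(b) *$m_1,\dots,m_4>0$, $m_5<0$, and $\gamma_0<0$;*

(c) *$q=0$, and the seven coefficients of $q$ have a nonsingular Jacobian with respect to $\theta$.*

*Proof* **Signs of the $m_j$.** Take $(\lambda_2,\lambda_3,\lambda_4,\lambda_5)=(1,-20,-9.52,5)$, so that $m_0=0$.

The equation $\langle p_2\rangle=0$ gives $m_1\pi_3(2)=\frac{41}{43}\pi_3(0)$, so $m_1>0$. The equation $\langle p_3\rangle=0$ then reads

$$-\frac{0.96}{20}+\frac{41}{43}\cdot\frac{1.04}{22}+\frac{m_2\pi_3(1)}{\pi_3(0)}\cdot\frac{0.04}{21}=0,$$

so $m_2>0$. The polynomial $p_4=(t-5)^2(t+9.52)(t-19.52)$ is negative at $0,1,2$ and positive at $-20$, so $m_3>0$. With $p_5=t^2-25$, the polynomial $p_5-p_4/300$ is negative at $0,1,2,-20$, positive at $\lambda_4$, and zero at $\lambda_5$. So $m_4>0$. Finally, $\langle1\rangle=0$ gives $m_5<0$. These signs persist on an open set of triples $(\lambda_3,\lambda_4,\lambda_5)$.

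**Choice of the gains.** Let $C=(c_{kj})_{k,j\le6}$. The matrix $U$ is upper triangular and independent of $\gamma_0,\dots,\gamma_5$. For $k\le5$,

$$U_{kk}=\tfrac12(c_{kk}-g_k)=-(\lambda_{k+1}-\lambda_k)\langle\pi_{k+1}\rangle,$$

so $U_{55}=0$. If $U_{00},\dots,U_{44}\ne0$, there is a unique $v=(v_0,\dots,v_4,1,0)$ with $Uv=0$. Then $W(z)v=zr$, where $r=Cv$. By (10),

$$r_0=m_0p_0'(4)v_0,\qquad r_k=\sum_{j<k}\gamma_jv_jp_k(\lambda_j)+(\text{terms independent of }\gamma_0,\dots,\gamma_5).$$

Suppose that $v_0,\dots,v_4\ne0$. This triangular system shows that $r$ vanishes at a unique $\theta^*$ with $\lambda_2=1$, and that $\theta\mapsto r$ is a local diffeomorphism there.

At $\theta^*$, row $0$ of $Uv=0$ gives $v_0=2v_1$. The equation $r_1=0$ then becomes $8\gamma_0\pi_2(4)+m_1\pi_2(2)=0$. Hence $\gamma_0<0$.

**Nondegeneracy.** The polynomial $q(z)$ is the determinant of $W(z)$ with column $5$ replaced by $r$. Delete column $5$ from $U$ and $V$. Let $U',V'$ consist of their first six rows, and let $\ell$ be the last row of what remains of $V$. With $r=(r',r_6)$,

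$$q(z)=\pm\det(U'+zV')\,\big(r_6-z\,\ell\,(U'+zV')^{-1}r'\big).$$

Expanding at $z=0$, we see that the linear map $r\mapsto q$ is injective if $U'$ is nonsingular and the matrix $O$ with rows $\ell(U'^{-1}V')^i$, $i=0,\dots,5$, is nonsingular. This gives (c).

All remaining requirements say that certain rational functions of $(\lambda_3,\lambda_4,\lambda_5)$ are nonzero. It suffices to verify them at one point, since they then hold on a dense open set. We take $(3,-2,6)$ and compute modulo $13$; no division by a multiple of $13$ occurs. Formulas (10) give

$$\begin{aligned}
(p_{j+1}(\lambda_j))_{j\le5}&\equiv(-6,-1,1,-1,-6,1), & m&\equiv(0,6,0,0,1,5,1),\\
(g_k)_{k\le6}&\equiv(-1,-5,6,-5,1,1,-4), & \operatorname{diag}U'&\equiv(-6,-2,4,2,5,3),\\
v&\equiv(6,3,4,6,1,1,0), & \gamma&\equiv(-4,3,-4,3,-1,-1,-3),
\end{aligned}$$

$$C\equiv\begin{pmatrix}0&0&0&0&0&0&-1\\-2&4&0&0&0&0&-5\\-6&2&1&4&-5&-6&3\\6&-2&-1&-1&-2&-5&5\\6&-4&1&1&-2&-6&0\\4&6&-1&2&1&1&2\\-6&-3&6&-1&0&1&-4\end{pmatrix},\qquad
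O\equiv\begin{pmatrix}-6&-3&6&-1&0&-1\\3&4&-2&0&4&1\\-5&0&5&-5&-1&3\\0&4&1&-5&5&-2\\-3&6&-2&-3&-3&1\\-1&4&-2&2&-6&-5\end{pmatrix}.$$

Here $\det O\equiv5$. Since also $g_7=1/8$, all the required quantities are nonzero. □

*Proof* (of Proposition 3) Fix the data of Lemma 5 and a small ball $\Theta$ around $\theta^*$. By the triangular structure above and the implicit function theorem, (7) determines $\lambda_1,m_0,\dots,m_5,\gamma_6$ as analytic functions of $\theta\in\Theta$ and small $\delta$. The inequalities in (a) and (b) persist.

Columns $6$ and $7$ of $M(1)$ coincide. The matrix $M(0)$ is triangular, and its $(6,6)$ entry is zero. Hence

$$\delta^2\det M(z)=z(z-1)Q(z).$$

Here $Q$ has degree $7$ for $\delta>0$, and $Q=4q$ at $\delta=0$ by (12). By Lemma 5(c) and the implicit function theorem, for each small $\delta>0$ there is $\theta(\delta)$ near $\theta^*$ at which the seven lower coefficients of $Q$ vanish. All roots of $Q$ are then zero.

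It remains to move the root $z=1$. Let $\Delta$ be the determinant of $M(1)$ with column $7$ replaced by $(\langle p_k/t^2\rangle)_k$. Multiply this column and the last row by $\delta^2$. By (11), $\delta^4\Delta$ tends to $\pm8$ times the determinant formed by columns $0,\dots,5$ of $C$ and the column $(p_k(0))_{k\le6}$.

The top row of this determinant is $(m_0p_0'(4),0,\dots,0)$. The complementary minor is a polynomial in $\gamma_1,\dots,\gamma_5$, in which the product $\gamma_1\cdots\gamma_5$ has coefficient

$$\pm p_1(0)\,p_2(\lambda_1)\cdots p_6(\lambda_5).$$

Both $m_0$ and this coefficient are nonzero for $\lambda_2\ne1$ near $1$. Also $w_0^\pm\to m_0/2$. So for a fixed small $\delta>0$, the analytic function $\Delta\,w_0^-w_0^+$ is not identically zero on $\Theta$. Choose $\theta$ at which it is nonzero, so close to $\theta(\delta)$ that all roots of $Q$ lie in the open unit disc.

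Now vary $e$. The roots $t_i$, the weights (9) and the solution of (7) depend analytically on $e$ near $0$. Since $c_{k7}-c_{k6}=e\langle p_k/(t(t-e))\rangle$, we have

$$\det M(1)=e\Delta+O(e^2).$$

Thus the simple root $z=1$ moves along the real axis with nonzero speed. For small $e\neq0$ of the appropriate sign, all nine roots lie in the open unit disc, and Lemma 4 applies.

Set $b_i=\operatorname{sign}w_i$. The weights near $\lambda_1,\dots,\lambda_4,\lambda_6$ are positive, and these points lie to the left of $4$. The weights near $\lambda_5>4$ are negative. By (9) and $\gamma_0<0$, the case $w_0^-<0<w_0^+$ is impossible. Hence all $t_i$ with $b_i=1$ lie to the left of all $t_i$ with $b_i=-1$, which is (A).

The eight points $\lambda_k$ are distinct. They are noncritical, since $P(\lambda_k)=0\ne P(t_i)$. By (4), along every trajectory given by Lemma 4,

$$\Big|\frac{x_i^{k+8}}{x_i^k}\Big|\to\frac{\prod_{j=0}^7|\lambda_{j+1}-\lambda_j|}{\delta^2|R(0)|}=O(|e|).$$

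This limit is less than $1$ for small $e$, so $x^k\to0$ at an R-linear rate. □

## 5 The case of smooth data and corank one

We return to (1). Suppose that $\operatorname{rank}F'(\bar x)=l-1$ and $\Lambda(\bar x)\ne\emptyset$. Then $\Lambda(\bar x)=\{\hat\lambda+s\zeta\mid s\in\mathbf R\}$, and the reduced Hessian has the form $\hat A+s\hat B$.

**Proposition 4** *Let $f$ and $F$ be three times continuously differentiable near $\bar x$. Suppose that $\hat A$ and $\hat B\ne0$ satisfy the assumptions of Proposition 1 or 2, and that the reduced Hessian has a one-dimensional kernel at each critical multiplier.*

*Then for almost every $(v,\lambda^0)\in\mathbf R^n\times\mathbf R^l$ there is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, the full-step method started at $(\bar x+\varepsilon v,\lambda^0)$ converges to $(\bar x,\bar\lambda)$ with $\bar\lambda$ critical. Moreover, $\|x^{k+1}-\bar x\|/\|x^k-\bar x\|\to1/2$.*

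The point is that $\lambda^0$ need not be near a critical multiplier, nor $v$ near a critical direction. The local part of the proof uses polar coordinates, as in [3, 4].

*Proof* Let $\bar x=0$ and $B_1=F'(0)$. Let $H(\lambda)$ be the full Hessian of $L(\cdot,\lambda)$ at $0$, and let $S$ be the Hessian of $\langle\zeta,F\rangle$ at $0$. In the Newton system substitute

$$x=\varepsilon v,\qquad x^+=\varepsilon v^+,\qquad \lambda^+=\hat\lambda+s^+\zeta+\varepsilon\mu,\quad\mu\in\operatorname{im}B_1 .$$

Divide the linearized constraint along $\zeta$ by $\varepsilon^2$, and the other equations by $\varepsilon$. By Taylor's formula with integral remainder, the resulting linear system for $(v^+,s^+,\mu)$ has $C^1$ coefficients in $(\varepsilon,v,\lambda)$. At $\varepsilon=0$ it is

$$H(\lambda)(v^+-v)+H(\hat\lambda+s^+\zeta)v+B_1^{\mathrm T}\mu=0,\qquad B_1v^+=0,\qquad 2\langle Sv,v^+\rangle=\langle Sv,v\rangle .$$

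This defines a rational map into $\ker B_1\times\Lambda(0)$. On that set it is the Newton map for (3) with data $\hat A,\hat B$, and the two linear systems are nonsingular together. Hence the map has full rank almost everywhere on the coordinates retained in Sect. 1, while the discarded ones play no role after the next step.

By Proposition 1 or 2, for almost every $(v,\lambda^0)$ its trajectory satisfies $(v^k/\|v^k\|,\lambda^k)\to(\chi,\bar\lambda)$. Here $\chi$ spans the kernel of the reduced Hessian at $\bar\lambda$.

By (A), $\langle\hat B\chi,\chi\rangle\ne0$. So the system is nonsingular at $(0,\chi,\bar\lambda)$, with solution $v^+=\chi/2$, $\lambda^+=\bar\lambda$. The map

$$(\varepsilon,v,\lambda)\mapsto(\varepsilon\|v^+\|,\ v^+/\|v^+\|,\ \lambda^+),\qquad\|v\|=1,$$

is therefore $C^1$ near this fixed point. Its derivative has the eigenvalue $1/2$ transversally to $\{\varepsilon=0\}$. It maps $\{\varepsilon=0\}$ into the set where $v\in\ker B_1$ and $\lambda\in\Lambda(0)$, and there (4) shows that the eigenvalues are $1/2$ and $0$.

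The spectral radius is thus less than $1$, so the fixed point attracts a neighbourhood of itself (Ostrowski's theorem [10, 10.1.3]). The trajectory with $\varepsilon=0$ enters this neighbourhood after finitely many steps. By continuity, so does the trajectory for every small $\varepsilon>0$. □

## 6 Concluding remarks

For one degenerate quadratic constraint satisfying (A), attraction to critical multipliers is global in the almost-everywhere sense if the constraint is semidefinite or there are two critical multipliers. SOSC alone does not imply this, even when the primal sequence converges. Thus the alternative of a nonconvergent dual sequence, mentioned in [5, Sect. 7], occurs on an open set of starting points for a problem whose critical multipliers are all real and simple.

The data in Proposition 3 are special, and we do not claim that the cycle survives perturbations of $A$ and $B$. Whether almost-everywhere attraction holds for generic indefinite pairs satisfying (A) remains open, as does the least dimension in which it can fail. Our positive results also do not cover corank greater than one or damping of the primal step.
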